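# Bayesian Multiple-Quantile Regression Based on the Empirical Likelihood: A Phase Transition at $\sqrt n$ Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xi, Li and Hu (2016) combine $m$ quantile levels of a homogeneous linear model in one empirical likelihood, with a spike-and-slab prior on the slopes and a normal prior on the intercepts. We determine how fast $m$ may grow. We assume a fixed number of bounded centered covariates, a nonzero slope vector, a smooth error density with tails between exponential and Gaussian, and equally spaced levels with $m\to\infty$ and $m=o(n/\log^2n)$. The posterior of the slopes then has the oracle property, in total variation, if and only if $m=o(\sqrt n)$. In that range, credible intervals for conditional quantiles are asymptotically exact even at the most extreme levels of the grid. If $m/\sqrt n\to c\in(0,\infty)$, the limiting posterior is a normal density multiplied by a random field built from the stochastic heat equation, and credible intervals of high nominal level undercover. If $m/\sqrt n\to\infty$, the total variation distance to the oracle normal law tends to one. Setting the intercepts to residual sample quantiles restores the oracle property for every diverging $m=o(n)$.

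**Keywords:** oracle property, Bernstein–von Mises theorem, composite quantile regression, extreme quantile, directed polymer.

## 1 Introduction

A regression quantile (Koenker, 2005) draws its information from observations near one level of the conditional distribution. It is therefore imprecise in the tails, where it is often most wanted. Suppose that

$$y_i=x_i^T\beta_0+u_i,\qquad i=1,\dots,n,$$

with errors independent of the covariates. All conditional quantiles then share one slope, and levels $\tau_1<\dots<\tau_m$ can be pooled by minimizing

$$\sum_{k=1}^m a_k\sum_{i=1}^n\rho_{\tau_k}(y_i-\mu_k-x_i^T\beta),\tag{1}$$

where $\rho_\tau(t)=t\phi_\tau(t)$ and $\phi_\tau(t)=\tau-1\{t<0\}$ (Koenker, 1984; Zou and Yuan, 2008). In frequentist work there is little reason to be sparing with levels. As the grid is refined, the profiled criterion becomes the rank dispersion of Jaeckel (1972).

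Bayesian pooling needs a substitute for the likelihood. Lavine (1995), Dunson and Taylor (2005) and Hjort and Walker (2009) studied Jeffreys' substitution likelihood for several quantiles. Lazar (2003) proposed using the empirical likelihood (EL; Owen, 2001), and Yang and He (2012) proved posterior normality for the EL of finitely many regression quantiles. Xi, Li and Hu (2016) formed the EL of the estimating equations of (1) and added a spike-and-slab prior. Their aim was to exploit many levels in order to improve inference at extreme ones. Their asymptotic theory fixes the levels, so it neither reaches the tails nor says how far pooling can be taken.

Existing results for many constraints do not settle this. Hjort et al. (2009) and Peng and Schick (2013) treat the EL ratio as a test statistic. Chib et al. (2022) and Chang et al. (2024) obtain normal posterior limits with many moment conditions and a parameter of fixed dimension. Here every new constraint is discontinuous and brings a new parameter that must be integrated out.

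We show that, under the assumptions of Section 2.2, the posterior of Xi et al. has a phase transition at $m\asymp\sqrt n$. Below this scale it has the oracle property and gives valid inference at extreme levels. At this scale it has a non-normal limit, which we identify. Above it, up to $m=o(n/\log^2n)$, it is asymptotically singular to the oracle normal law. This happens although the estimating equations are correctly specified and exactly identify the parameters. The scale is not remote from practice: nineteen levels and $n=400$ give $m/\sqrt n=0.95$.

The cause is the integration over the intercepts. The EL is constant while each $\mu_k$ stays between two adjacent residuals, so its integral is a weighted sum of products of $m$ residual spacings. This sum is the partition function of a directed polymer, whose random environment changes with $\beta$. The scale $m\asymp\sqrt n$ is the intermediate disorder regime of Alberts et al. (2014).

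We use their chaos expansion method, developed further by Caravenna et al. (2017). We also borrow a zero–one argument of Kahane (1985) and a lower-tail argument of Talagrand, as applied to polymers by Carmona and Hu (2002). The proof of singularity perturbs the data, in the spirit of Chatterjee (2019). To our knowledge, the link between the EL and polymers, the dependence of the limiting environment on $\beta$, and the transition itself are new.

Section 2 states the model and the results in the three regimes. Section 3 gives a modification that removes the $\sqrt n$ restriction. Section 4 concludes, and the Appendix contains the proofs.

## 2 Bayesian hierarchical model with many quantiles

### 2.1 The model

Let $\tau_k=k/(m+1)$, $a_k=w(\tau_k)$ and $r_i=y_i-x_i^T\beta$. The EL ratio $R(\beta,\mu)$ is the supremum of $\prod_i np_i$ over probability vectors $(p_i)$ that satisfy

$$\sum_ip_i\sum_ka_k\phi_{\tau_k}(r_i-\mu_k)x_i=0,\qquad \sum_ip_i\phi_{\tau_k}(r_i-\mu_k)=0\quad(1\le k\le m).\tag{2}$$

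It is zero if there is no such vector. The prior is

$$\eta\sim\mathrm{Gamma}(a,b),\qquad \mu_k\mid\eta\sim N(0,\eta^{-1}),\qquad \beta_j\mid\eta\sim\tfrac12\delta_0+\tfrac12N(0,\eta^{-1}),\tag{3}$$

with fixed $a,b>0$ and conditionally independent components. This is model (13) of Xi et al. (2016), with their uniform mixing probabilities integrated out. We write $\Pi_n$ for the posterior law of $h=\sqrt n(\beta-\beta_0)$.

### 2.2 Asymptotic property

The observations are i.i.d. The dimension $p$ and the vector $\beta_0\ne0$ are fixed.

**(Assumption 1)** The covariate $x$ is bounded, $Ex=0$, and $\Sigma=Exx^T$ is positive definite.

**(Assumption 2)** The error $u$ is independent of $x$. Its distribution function $F$ has a positive, continuously differentiable density $f$ on $\mathbb R$, with $|f'(t)|\le C(1+|t|)f(t)$ and $F(1-F)\le Cf$.

**(Assumption 3)** The weight function $w$ is continuous and positive on $[0,1]$.

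**(Assumption 4)** $m\to\infty$ and $m=o(n/\log^2n)$.

Assumption 2 covers normal and logistic errors and finite normal mixtures. Put $\bar t=t(1-t)$, $\xi(t)=F^{-1}(t)$, $\xi_k=\xi(\tau_k)$ and

$$\psi(t)=\int_0^1w(\tau)\phi_\tau(t-\tau)\,d\tau,\qquad \gamma=\int_0^1w(t)f(\xi(t))\,dt,\qquad G_n=\frac1{\sqrt n}\sum_i\psi(F(u_i))x_i .$$

Let $\kappa_0$ be the support of $\beta_0$, and regard $\mathbb R^{\kappa_0}$ as a subspace of $\mathbb R^p$. Define

$$\Omega=\gamma^2\|\psi\|_2^{-2}\,\Sigma_{\kappa_0\kappa_0},\qquad \hat h_n=\gamma^{-1}\Sigma_{\kappa_0\kappa_0}^{-1}G_{n,\kappa_0}.$$

Then $\hat h_n\to_dN(0,\Omega^{-1})$. Let $\mathcal N_n$ be the law $N(\hat h_n,\Omega^{-1})$ on $\mathbb R^{\kappa_0}$. We say that the *oracle property* holds if $d_{TV}(\Pi_n,\mathcal N_n)\to0$ in probability.

The center $\hat h_n$ corresponds to fitting the true submodel. Xi et al. center at a subvector of the unrestricted estimator, which differs to first order when active and inactive covariates are correlated.

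**Theorem 1.** *Under Assumptions 1–4, if $m/\sqrt n\to0$, the oracle property holds. Moreover, take any sequence $k=k_n\in\{1,\dots,m\}$ and put*

$$s_k=\frac{\sqrt{\bar\tau_k/n}}{f(\xi_k)},\qquad \hat\xi_k=\xi_k+\frac1{nf(\xi_k)}\sum_i\phi_{\tau_k}(u_i-\xi_k).$$

*The posterior law of $(h-\hat h_n,\ (\mu_k-\hat\xi_k)/s_k)$ converges weakly, in probability, to $N(0,\Omega^{-1})\otimes N(0,1)$. For each fixed $x_0$, equal-tailed credible intervals for $\mu_k+x_0^T\beta$ have asymptotically exact coverage.*

If $\bar\tau_k\to0$, then $\sqrt n\,s_k\to\infty$. To first order, inference on an extreme conditional quantile is then the same as if the slope were known.

The critical limit needs more notation. Fix $c>0$ and let $\mathbb T=\mathbb R/\mathbb Z$. Let $W$ be Gaussian white noise on $(0,1)\times\mathbb T\times\mathbb R^p$ with intensity $dt\,dz\,P_x(dx)$. For each $h$,

$$W_h(\varphi)=\int\varphi\big(t,\ z-cf(\xi(t))x^Th\big)\,W(dt,dz,dx)$$

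defines a standard white noise on $(0,1)\times\mathbb T$. Let $B$ be a standard Brownian bridge, and let $p_t$ be the joint density of $cB(t_1),\dots,cB(t_r)$ modulo one. Set

$$Z(h)=1+\sum_{r\ge1}c^r\int_{t_1<\dots<t_r}\int_{\mathbb T^r}p_t(z)\,W_h(dt_1,dz_1)\cdots W_h(dt_r,dz_r).\tag{4}$$

The series converges in $L^2$, and $Z$ is a positive stationary field. It is the chaos expansion of $\mathcal U(1,0)/E\,\mathcal U(1,0)$, where $\mathcal U$ solves the stochastic heat equation

$$\partial_t\mathcal U=\tfrac12c^2\partial_z^2\,\mathcal U+c\,\mathcal U\dot W_h,\qquad \mathcal U(0,\cdot)=\delta_0,$$

on the line, with the noise extended periodically.

**Theorem 2.** *Under Assumptions 1–4, suppose that $m/\sqrt n\to c\in(0,\infty)$.*

*(a) The posterior probability of the true model tends to one in probability.*

*(b) As a random probability measure under the weak topology, $\Pi_n$ converges in distribution to the law on $\mathbb R^{\kappa_0}$ with density proportional to*

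$$\exp\{-\tfrac12(h-\hat h)^T\Omega(h-\hat h)\}\,Z(h),$$

*where $\hat h\sim N(0,\Omega^{-1})$ is independent of $Z$. Almost surely this law is not normal.*

*(c) For each $j\in\kappa_0$ and all sufficiently small $\alpha>0$, the coverage of the equal-tailed $1-\alpha$ credible interval for $\beta_j$ converges to a limit strictly below $1-\alpha$.*

**Theorem 3.** *Under Assumptions 1–4, if $m/\sqrt n\to\infty$, then $d_{TV}(\Pi_n,\mathcal N_n)\to1$ in probability.*

Passing to subsequences gives the threshold.

**Corollary 1.** *Under Assumptions 1–4, the oracle property holds if and only if $m=o(\sqrt n)$.*

### 2.3 Comparison with rank regression

The covariance $\Omega^{-1}$ is that of the rank estimator with score $\psi$ in the true submodel. Since $\gamma=-\int\psi(F)f'$, the ratio $\gamma^2/\|\psi\|_2^2$ is at most the Fisher information, with equality when $\psi\circ F$ is proportional to $-f'/f$. Equal weights thus give full efficiency for logistic errors. For normal errors they give efficiency $3/\pi$, against $2/\pi$ for the median alone. By Theorem 1, an arbitrarily slow growth of $m$ secures the whole of this gain.

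## 3 A posterior without integration over the intercepts

Let $\hat\mu_k(\beta)$ be the residual of rank $\lfloor n\tau_k\rfloor+1$. Combine $R(\beta,\hat\mu(\beta))$ with the marginal prior of $\beta$ under (3), and let $\hat\Pi_n$ be the resulting law of $h$.

**Theorem 4.** *Under Assumptions 1–3, if $m\to\infty$ and $m=o(n)$, then $d_{TV}(\hat\Pi_n,\mathcal N_n)\to0$ in probability.*

All the constraints in (2) are kept, so their number is not what causes the transition. The price of the modification is that it gives no posterior for the intercepts.

## 4 Conclusion and discussion

Under Assumptions 1–4, the hierarchical EL model can pool $o(\sqrt n)$ equally spaced quantiles, and no more, without losing the oracle property. The obstruction is the randomness of the residual spacings, which enters through the integration over the intercepts. No fixed choice of the hyperparameters or of the weight function removes it.

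Theorem 3 concerns total variation. It does not determine the contraction rate, the coverage or the selected model when $m\gg\sqrt n$. We have not treated heavy-tailed errors, unequally spaced levels or growing $p$, and we have not measured the finite-sample size of the effect.

## Appendix

### Preliminary lemmas

Write $\ell=n/(m+1)$, $c_n=m/\sqrt n$ and $\Delta=\beta-\beta_0=h/\sqrt n$. Positive constants $C$ and $c_0$ do not depend on $n$ and may change from line to line.

Assumption 2 makes $\xi(t)$ a Lipschitz function of $\operatorname{logit}t$. Hence $|\xi(t)|\le C\log(1/\bar t)$. Integrating $(f'/f)\circ\xi$ gives $f(\xi(t))\le C\bar t\log(1/\bar t)$. So $f$ and $f'$ are bounded, and the Fisher information and $\sigma^2=Eu^2$ are finite. The vector $\boldsymbol\xi=(\xi_k)$ satisfies $\|\boldsymbol\xi\|^2/m\to\sigma^2$. Let $F_\Delta$ and $f_\Delta$ be the distribution function and density of the residual $u-x^T\Delta$.

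For fixed $\beta$ the residuals are almost surely distinct. Put $j_k=\#\{i:r_i<\mu_k\}$, $j_0=0$, $j_{m+1}=n$ and $n_k=j_k-j_{k-1}$. We call the $\mu_k$ *cuts* and $j$ a *path*. The observations with ranks in $(j_{k-1},j_k]$ form *cell* $k$.

The intercept constraints give each cell mass $1/(m+1)$, so $R=0$ unless all $n_k\ge1$. In that case, writing $p_i=(1+\delta_i)/\{(m+1)n_k\}$ in cell $k$ gives $R=R_0R_1$, where

$$R_0(j)=\prod_{k=1}^{m+1}(\ell/n_k)^{n_k},\qquad R_1=\sup\prod_i(1+\delta_i).$$

The supremum is over $\delta_i\ge-1$ that sum to zero in each cell and satisfy $\sum_i(1+\delta_i)\psi_ix_i=0$. Here, for $i$ in cell $k$,

$$\psi_i=\frac{\ell}{n_k}\cdot\frac1{m+1}\sum_{k'}a_{k'}\big(\tau_{k'}-1\{k\le k'\}\big).$$

Both $R_0$ and $R_1$ are at most one. We set $R_0=0$ if some $n_k<1$.

**Lemma 1.** *Let $T\to\infty$ and $T=o(n)$. With probability tending to one, every $(\beta,\mu)$ with $R\ge e^{-T}$ satisfies $\|\Delta\|\le\varepsilon_n:=C\sqrt{T/n}$ and $\|\mu\|^2\ge\sigma^2m/2$.*

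*Proof.* By Pinsker's inequality the optimal weights satisfy $\sum|p_i-1/n|\le\sqrt{2T/n}$. The functions $1\{y-x^T\beta<\mu\}(1,x)$ form a bounded VC-type class. Hence, with $\zeta=x^T\Delta$,

$$\max_k|F_\Delta(\mu_k)-\tau_k|\le C\sqrt{T/n},\qquad \frac1m\sum_ka_kE\{F(\mu_k+\zeta)\zeta\}\le C\|\Delta\|\sqrt{T/n}.$$

If $\zeta'$ is an independent copy of $\zeta$, then

$$E\{F(\mu+\zeta)\zeta\}=\tfrac12E\big[\{F(\mu+\zeta)-F(\mu+\zeta')\}(\zeta-\zeta')\big]\ge0 .$$

We claim that this is at least $c_0\|\Delta\|\min(1,\|\Delta\|)$ when $F_\Delta(\mu)\in[1/4,3/4]$. By Assumption 1, each of the events $\pm\zeta\ge c_0\|\Delta\|$ has probability at least $c_0$. This proves the claim if $F(\mu)\in[1/8,7/8]$. If $F(\mu)<1/8$, then $F(\mu+\zeta)\ge3/16$ with probability at least $1/16$. Such $\zeta$ are positive, and we pair them with $\zeta'\le-c_0\|\Delta\|$. The remaining case is symmetric.

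The claim applies to a positive fraction of the levels, which bounds $\Delta$. Then $\mu_k-\xi_k\to0$ uniformly for $\tau_k$ in compact subsets of $(0,1)$, which gives the bound on $\mu$. □

The prior density on a model $\kappa$ is

$$\pi_\kappa(\beta,\mu)=K_{m+|\kappa|}(2b+\|\beta\|^2+\|\mu\|^2)^{-a-(m+|\kappa|)/2},\qquad K_{d+1}/K_d\asymp\sqrt d .$$

Define $\bar\pi_\kappa$ by replacing $\|\mu\|^2$ with $\max(\|\mu\|^2,\sigma^2m/2)$. Put $M_\kappa(\beta)=\int R\pi_\kappa\,d\mu$ and $\bar M_\kappa(\beta)=\int R\bar\pi_\kappa\,d\mu$. On the event of Lemma 1,

$$0\le M_\kappa-\bar M_\kappa1\{\|\Delta\|\le\varepsilon_n\}\le e^{-T}\pi_\kappa(\beta),\tag{5}$$

where the marginal density $\pi_\kappa(\beta)$ is bounded and integrable.

The variables $U_i=F_\Delta(r_i)$ are i.i.d. uniform. Let $\mathbb B_{n,h}$ be their empirical process. Take one $\mathrm{Gamma}(n+1,1)$ variable $\Gamma$, independent of the data. With $U_{(0)}=0$ and $U_{(n+1)}=1$, put

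$$\omega_i=\Gamma\,(U_{(i+1)}-U_{(i)}),\qquad \omega(j)=\prod_{k=1}^m\omega_{j_k}.$$

For each $h$, the $\omega_i$ are i.i.d. standard exponential. Under $\mathbb P$, with expectation $\mathbb E$, draw $j$ with probability proportional to $R_0(j)$ and place each $F_\Delta(\mu_k)$ uniformly in its gap. A change of variables gives

$$\bar M_\kappa(\beta)=\Lambda_n\,\mathbb E\{e^{\Theta}R_1\,\omega(j)\},\qquad \Theta=\log\frac{\bar\pi_\kappa(\beta,\mu)\prod_kf(\xi_k)}{\pi_{\kappa_0}(\beta_0,\boldsymbol\xi)\prod_kf_\Delta(\mu_k)},\tag{6}$$

where $\Lambda_n=\Gamma^{-m}\pi_{\kappa_0}(\beta_0,\boldsymbol\xi)\prod_kf(\xi_k)^{-1}\sum_jR_0(j)$.

The path $j_k=\lfloor k\ell\rfloor$ has $-\log R_0\le(m+1)/\ell$. So $\Lambda_n\ge e^{-Cm\log n}$ with probability tending to one. Except in the proof of Theorem 4, we take $T$ to be a multiple of $m\log n$ so large that $e^{-T}\le\Lambda_nn^{-m}$ with probability tending to one.

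For a set $I$ of integers let $\rho(I)=\mathbb P(I\subset\{j_1,\dots,j_m\})$. For a nonrandom function $\Psi(j)$ with $|\Psi|\le1$,

$$\mathbb E\{\Psi\,\omega(j)\}=\sum_I\mathbb E\big[\Psi\,1\{I\subset j\}\big]\prod_{i\in I}(\omega_i-1).\tag{7}$$

This has mean $\mathbb E\Psi$ and variance at most $\sum_{I\ne\emptyset}\rho(I)^2$.

**Lemma 2.** *Let $m\ge1$ and let $\ell$ be sufficiently large.*

*(a) For $z>0$,*

$$\mathbb P(|j_k-k\ell|\ge z)\le Ce^{-c_0\min\{z^2/(n\bar\tau_k),\,z\}},\qquad \mathbb P(\max_k|j_k-k\ell|\ge z)\le Cn/z^2 .$$

*As $\ell\to\infty$, $(j_k-k\ell)/\sqrt{n\bar\tau_k}\to_dN(0,1)$ uniformly in $k$.*

*(b) We have $\sum_I3^{|I|}\rho(I)^2\le e^{C(1+c_n^2)}$. If $c_n\le c_0$, then $\sum_{I\neq\emptyset}\rho(I)^2\le Cc_n$.*

*Proof.* Let $q_\lambda(t)\propto(e\lambda/t)^t$ for $t=1,2,\dots$. With $z=(t-\lambda)/\sqrt\lambda$, the exponent $t\log(t/\lambda)-t+\lambda$ tends to $z^2/2$ and is at least $c_0\min(z^2,|z|\sqrt\lambda)$. Hence $z$ converges to $N(0,1)$ with all moments as $\lambda\to\infty$.

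Choose $\lambda$ so that $q_\lambda$ has mean $\ell$. Under $\mathbb P$, the $n_k$ are independent draws from $q_\lambda$ conditioned to sum to $n$. Exponential tilting by $\theta$ replaces $\lambda$ with $\lambda e^\theta$, so

$$\log\sum_te^{\theta(t-\ell)}q_\lambda(t)\le C\ell\theta^2\qquad(|\theta|\le1).\tag{8}$$

Let $q$ be a convolution of $k$ laws $q_{\lambda_i}$, where $\lambda_i/\ell\to1$ uniformly, and let $s$ be its mean. With $z=(t-s)/\sqrt{k\ell}$, uniformly in $k$ and $t$,

$$\sqrt{k\ell}\,q(t)=(2\pi)^{-1/2}e^{-z^2/2}+o(1),\qquad \sqrt{k\ell}\,q(t)\le Ce^{-|z|}.\tag{9}$$

Indeed, the central limit theorem holds along every sequence, and $q$ is log-concave. Unimodality turns weak convergence into pointwise convergence away from $z=0$. Concavity of $\log q$ makes this locally uniform and gives the tail bound, as in Bender (1973).

By (9), *any fixed collection of at most two thirds of the $n_k$ has bounded density under $\mathbb P$ relative to the product law.* Part (a) follows by applying (8) and Kolmogorov's inequality from either end of the path. The normal limit follows from (9).

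For (b), put $\bar q(d)=C\sum_{k\ge1}(k\ell)^{-1/2}e^{-|d-k\ell|/\sqrt{k\ell}}$. Separating the terms with $k\ell\in[d/2,2d]$ gives

$$\bar q(d)\le C\big\{(d+\ell)^{-1/2}e^{-\operatorname{dist}(d,\ell\mathbb Z)/\sqrt{2d}}+\ell^{-1}\big\}.$$

So the sum of $\bar q^2$ over $((k-1)\ell,k\ell]$ is at most $C\{(k\ell)^{-1/2}+\ell^{-1}\}$. For $A\ge1$ it follows that

$$\sum_de^{-Ad/n}\bar q(d)^2\le\nu_A:=C\big(c_nA^{-1/2}+c_n^2A^{-1}+\ell^{-1/2}\big).\tag{10}$$

If $I$ divides $[0,n]$ into gaps $d_0,\dots,d_r$, then (9) gives $\rho(I)\le C\sqrt n\prod_i\bar q(d_i)$. The largest gap is at least $n/(r+1)$. Bound its factor pointwise and sum over the other gaps to get

$$\sum_{|I|=r}\rho(I)^2\le C(r+1)(r+1+c_n^2)\,e^A\nu_A^r .\tag{11}$$

Take $A$ to be a large multiple of $1+c_n^2$ for the first assertion, and $A=1$ for the second. □

**Lemma 3.** *Let $d_k=|j_k/n-\tau_k|/\bar\tau_k$ and*

$$D(j)=\sum_k\big[\bar\tau_k^{-1/8}\min(d_k,1)+\log^2n\cdot1\{d_k>1/2\}\big].$$

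*For each $\epsilon>0$ there are a constant $C$ and events of probability at least $1-\epsilon$ on which, for all $\kappa\supseteq\kappa_0$, $\|\Delta\|\le\varepsilon_n$ and $j$,*

$$|\Theta|\le C\{1+c_n(1+\|h\|)+D(j)\}.$$

*Also $\mathbb ED\le Cc_n+o(1)$, and $\mathbb Ee^{sD}\le e^{C_s(1+c_n^2)}$ for each fixed $s$.*

*Proof.* Represent the $F(u_{(i)})$ as ratios of sums of exponentials. The Hájek–Rényi inequality and the strong law show that, with probability at least $1-\epsilon$, for all $i$ and $t=i/(n+1)$,

$$|\operatorname{logit}F(u_{(i)})-\operatorname{logit}t|\le C\min(1,n^{-1/2}\bar t^{-3/4}).$$

Moreover $|r_{(i)}-u_{(i)}|\le C\|\Delta\|$. If $d_k\le1/2$, then $|\mu_k-\xi_k|\le C$, and Assumption 2 gives

$$|\log f_\Delta(\mu_k)-\log f(\xi_k)|+|\mu_k^2-\xi_k^2|\le C\bar\tau_k^{-1/8}\big(d_k+n^{-1/2}\bar\tau_k^{-3/4}+\|\Delta\|\big).\tag{12}$$

In every case the left side is at most $C\log^2n$. The function $\log\bar\pi_\kappa$ is uniformly Lipschitz in $(\|\beta\|^2,\|\mu\|^2)$, and $\pi_\kappa(\beta_0,\boldsymbol\xi)\asymp\pi_{\kappa_0}(\beta_0,\boldsymbol\xi)$. Summing over $k$ bounds $\Theta$.

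By Lemma 2(a), the variables $\sqrt{n\bar\tau_k}\min(d_k,1)$ are uniformly sub-Gaussian. Their coefficients in $D$ sum to at most $Cc_n$, so Jensen's inequality handles the first part of $D$. If at least $2i-1$ indices have $d_k>1/2$, one of them has $\min(k,m+1-k)\ge i$. This has probability at most $Ce^{-c_0i\ell}$. Since $\ell/\log^2n\to\infty$, each exponential moment of the second part tends to one. □

Put $Q_n(h)=\|\psi\|_2^{-2}(G_n-\gamma\Sigma h)^T\Sigma^{-1}(G_n-\gamma\Sigma h)$. Call a path *regular* if $\max_k|n_k/\ell-1|$ is below a given sequence tending to zero.

**Lemma 4.** *Let $m\to\infty$, $m=o(n)$ and $\varepsilon_n\to0$. There are events $\mathcal E$ of probability arbitrarily close to one such that, for regular $j$ and $\|\Delta\|\le\varepsilon_n$,*

$$E(R_11_{\mathcal E}\mid r_1,\dots,r_n)\le Ce^{-c_0\|h\|^2}.$$

*For fixed $h$, $E(|R_1-e^{-Q_n(h)/2}|\mid r_1,\dots,r_n)\to0$ in probability, uniformly over regular $j$.*

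*Proof.* Let $S=\sum\psi_ix_i$. For $i$ in a cell with covariate mean $\bar x_k$, let $\tilde x_i=\psi_i(x_i-\bar x_k)$. Put $V=\sum\tilde x_i\tilde x_i^T$ and $e_i=\tilde x_i^TV^{-1}S$. For any path,

$$\max_i|e_i|\to0\quad\Longrightarrow\quad\log R_1=-\{\tfrac12+o(1)\}S^TV^{-1}S.\tag{13}$$

The lower bound comes from the feasible choice $\delta_i=-e_i$. For the upper bound, sum the inequality $\log(1+\delta_i)\le(1+\delta_i)(1+e_i)-1-\log(1+e_i)$. For regular paths, $\|S\|\le C\sum|\delta_i|$ and Pinsker's inequality also give $R_1\le e^{-c_0\|S\|^2/n}$.

By the Glivenko–Cantelli theorem, $\max_i|\psi_i-\psi(F(r_i))|\to0$, uniformly over regular $j$ and $\|\Delta\|\le\varepsilon_n$. Assumptions 1 and 2 give $\|E(x_i\mid r_i)\|\le C\|\Delta\|(1+|r_i|)$. The derivative of $\psi\circ F$ is bounded and uniformly continuous, and its mean at $u$ is $\gamma$. Hence, on events of probability tending to one,

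$$S/\sqrt n=G_n-\gamma\Sigma h+o(\|h\|)+n^{-1/2}\sum_i\{\psi_i-\psi(F(r_i))\}\{x_i-E(x_i\mid r_i)\}.$$

Given the residuals, the last term is sub-Gaussian with variance proxy $o(1)$, by Hoeffding's inequality. Requiring $\|G_n\|\le C$ on $\mathcal E$ proves the first assertion.

For fixed $h$, the conditional mean of $\sum_kn_k\|\bar x_k\|^2$ is $O_P(m)$. Thus $V/n\to\|\psi\|_2^2\Sigma$, and (13) proves the second assertion. □

Define $g(t)=-\{\xi(t)/\sigma^2+(f'/f)(\xi(t))\}/f(\xi(t))$ and

$$L(j)=\sum_kg(\tau_k)(j_k/n-\tau_k),\qquad \zeta_n=-n^{-1/2}\sum_kg(\tau_k)\mathbb B_{n,0}(\tau_k).$$

Summation by parts gives $L(j)=\sum_{k=1}^{m+1}\theta_k(n_k-\ell)$, where we may take $\sum\theta_k=0$. Since $|g(t)|\le C\bar t^{-9/8}$, the step function with values $\ell\theta_k$ converges in $L^2(0,1)$.

If $c_n$ is bounded, then $\max|\theta_k|\to0$ and $E|\zeta_n|+\mathbb E|L|\le Cc_n$. All exponential moments of $L$ are then bounded, by (8) applied to each half of the path.

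**Lemma 5.** *Let $c_n$ be bounded, and put $X=e^\Theta R_11\{\|\Delta\|\le\varepsilon_n\}$. For $\kappa\supseteq\kappa_0$ we have $\int_{\mathbb R^\kappa}\mathbb E\{X\omega(j)\}\,dh=O_P(1)$. For $\kappa=\kappa_0$,*

$$\int_{\mathbb R^{\kappa_0}}\mathbb E\big\{|X-e^{\zeta_n+L(j)-Q_n(h)/2}|\,\omega(j)\big\}\,dh\to0\quad\text{in probability.}\tag{14}$$

*Proof.* Use the threshold $n^{-1/20}$ to define regular paths. By Lemma 2(a) and exchangeability of the $n_k$, irregular paths have probability at most $Ce^{-c_0n^{2/5}}$. Also $\sqrt n\,\varepsilon_n\le n^{1/3}$ for large $n$. Let $\mathcal E$ be the intersection of the events of Lemmas 3 and 4 with $\{|\zeta_n|\le C\}$. Since $E\omega(j)=1$, those lemmas and the Cauchy–Schwarz inequality give

$$E\big[1_{\mathcal E}\mathbb E\{X\omega(j)\}\big]\le Ce^{C\|h\|}\big(e^{-c_0\|h\|^2}+e^{-c_0n^{2/5}}\big)1\{\|h\|\le n^{1/3}\}\le Ce^{-\|h\|}.$$

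This proves the first assertion. The second term in (14) obeys the same final bound, so it remains to treat a fixed $h$.

Let $\tilde P$ be the joint law of the data, $\Gamma$ and the cuts that has density $\omega(j)$ relative to $P\otimes\mathbb P$. It has three properties:

- The path has law $\mathbb P$.
- The law of the data is contiguous to $P$, because its density is bounded in $L^2$ by (7) and Lemma 2(b).
- The law of the covariates given the residuals and the path is unchanged.

So $R_1-e^{-Q_n(h)/2}\to0$ in $\tilde P$-probability, by Lemma 4.

The processes $\mathbb B_{n,h}$ and $\mathbb B_{n,0}$ are asymptotically equicontinuous. Their difference tends to zero pointwise in $L^2$, hence uniformly in probability. Since $Ex=0$, both $F_\Delta-F$ and $f_\Delta-f$ are $o(n^{-1/2})$ locally uniformly. With Lemma 2(a) this gives, under $\tilde P$ and uniformly for $\tau_k\in[\delta,1-\delta]$,

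$$\mu_k-\xi_k=\frac{j_k/n-\tau_k-n^{-1/2}\mathbb B_{n,0}(\tau_k)}{f(\xi_k)}+o_P(n^{-1/2}).\tag{15}$$

By (12), $\|\mu\|^2-\|\boldsymbol\xi\|^2=O_P(1)$. Therefore

$$\Theta=-\sum_k\big\{(\mu_k^2-\xi_k^2)/(2\sigma^2)+\log f_\Delta(\mu_k)-\log f(\xi_k)\big\}+o_P(1).$$

Levels outside $[\delta,1-\delta]$ contribute $O_P(\delta^{1/8})$ to this sum, by (12), and likewise to $L+\zeta_n$. Inserting (15) and letting $\delta\to0$ gives $\Theta=\zeta_n+L(j)+o_P(1)$.

On $\mathcal E$, both terms in (14) are bounded by $C(e^{CD}+e^L)$, which is uniformly integrable under $\tilde P$. Dominated convergence finishes the proof. □

By (5), (6) and Lemma 5, the models other than $\kappa_0$ have total unnormalized posterior mass

$$\Lambda_n\,n^{-|\kappa_0|/2}\,O_P(n^{-1/2})\tag{16}$$

whenever $c_n$ is bounded.

### Proof of the asymptotic results

**Proof of Theorem 1.** Now $\zeta_n$ and $L$ tend to zero, and $\mathbb E\omega(j)\to1$ in $L^2$ by (7) and Lemma 2(b). On $\mathbb R^{\kappa_0}$, $Q_n(h)$ equals $(h-\hat h_n)^T\Omega(h-\hat h_n)$ plus an $O_P(1)$ term free of $h$. So (14) and (16) give the oracle property.

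Put $B_k=(j_k-k\ell)/\sqrt{n\bar\tau_k}$. We claim that $(\mu_k-\hat\xi_k)/s_k-B_k\to0$ under $\tilde P$, for fixed $h$. Along subsequences with $\bar\tau_k$ bounded below, this is (15).

Suppose instead that $\bar\tau_k\to0$. Then $\max_i|r_{(i)}-u_{(i)}|=O(n^{-1/2})=o(s_k)$. Since $n\bar\tau_k\to\infty$, equicontinuity of the tail empirical process gives

$$F(u_{(i)})=i/n-n^{-1/2}\mathbb B_{n,0}(\tau_k)+o_P(\sqrt{\bar\tau_k/n}),$$

uniformly for $|i-k\ell|\le C\sqrt{n\bar\tau_k}$. We may linearize $F^{-1}$ in this range, because $s_k(1+|\xi_k|)\le C\ell^{-1/2}\log m\to0$. This proves the claim.

By (7) and Lemma 2, $\mathbb E[1\{B_k\le z\}\omega(j)]\to\Phi(z)$ in $L^2$. Inserting this indicator in (14) gives the joint posterior limit. Finally, $\hat h_n$ and $(\hat\xi_k-\xi_k)/s_k$ are uncorrelated and satisfy Lindeberg's condition. Their sampling law thus has the same limit, and the coverage statement follows. □

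**Proof of Theorem 2.** Let $\mathbb P'\propto e^L\mathbb P$ and $Z_n(h)=\mathbb E'\omega(j)$. By (14), the unnormalized posterior density on the true model is $e^{-Q_n(h)/2}Z_n(h)$, up to a factor free of $h$ and an error that is $o_P(1)$ in $L^1(dh)$.

*Step 1: the coefficients.* Under $\mathbb P'$ the steps are independent draws from $q_{\lambda e^{\theta_k}}$, conditioned to sum to $n$. Before conditioning, their means are $\ell+\ell\theta_k\{1+o(1)\}$. The first $k$ means therefore sum to $k\ell+\sqrt n\{\vartheta(\tau_k)+o(1)\}$, where $\vartheta$ is continuous and vanishes at 0 and 1.

By the Cauchy–Schwarz inequality, any $k$ consecutive means sum to $k\ell+O(\sqrt{km})=k\ell+O(\sqrt{k\ell})$. So the bounds leading to (11) also hold for $\rho'(I)=\mathbb P'(I\subset j)$.

In the expansion (7) of $Z_n(h)$, terms of high order $r$ are thus uniformly small in $L^2$. For fixed $r$, (10) with $A=1/\delta$ shows that sets with a gap below $\delta n$ contribute at most $C_r\sqrt\delta+o(1)$ to the variance.

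For the other sets $I=\{i_1<\dots<i_r\}$, write $\rho'(I)$ as the sum over $k_1<\dots<k_r$ of $\mathbb P'(j_{k_1}=i_1,\dots,j_{k_r}=i_r)$. Note that $(i-k\ell)/\sqrt n=(i/\ell-k)\ell/\sqrt n$ and $\ell/\sqrt n\to1/c$. The local limit in (9), with its tail bound for domination, gives uniformly

$$n^{r/2}\rho'(I)=c^rp_t\big(z_1-c\vartheta(t_1),\dots,z_r-c\vartheta(t_r)\big)+o(1),\qquad t_a=i_a/n,\quad z_a=i_a/\ell\bmod1 .\tag{17}$$

The points $(i/n,\ i/\ell\bmod1)$ become equidistributed. So (11) and Fatou's lemma show that (4) converges in $L^2$.

Call $\varphi(t,z)$ a test function if it is a trigonometric polynomial in $z$ whose coefficients are continuous and compactly supported in $(0,1)$. After a continuous cutoff of small gaps, the kernel in (17) is a uniform limit of finite sums of products of test functions with ordered, disjoint time supports. For such a product, the corresponding term of (7) is exactly a product of the statistics

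$$W_{n,h}(\varphi)=n^{-1/2}\sum_i\varphi(i/n,i/\ell)(\omega_i-1).$$

Thus $Z_n(h)$ is approximated arbitrarily well in $L^2$ by fixed polynomials in these statistics. The same polynomials in $W_h$ approximate (4), with its kernels rotated by $c\vartheta(t)$.

*Step 2: the environment.* We show that $(G_n,W_{n,h}(\varphi))$ converges to $(G,W_h(\varphi))$, jointly over finitely many $h$ and $\varphi$, where $G\sim N(0,\|\psi\|_2^2\Sigma)$ is independent of the $W_h$.

Let $N(t)=\#\{i:U_i<t\}$ and $H(t)=\varphi(N(t)/n,N(t)/\ell)$. Then, exactly,

$$W_{n,h}(\varphi)=\frac{\Gamma-n}{\sqrt n}\cdot\frac1n\sum_i\varphi(i/n,i/\ell)-\frac\Gamma n\int H\,d\mathbb B_{n,h}.\tag{18}$$

We have $N(t)/\ell=(m+1)t+(\sqrt n/\ell)\mathbb B_{n,h}(t-)$. For a fixed grid $(t_a)$, put

$$H^*(t)=\varphi\big(t,\ (m+1)t+c\,\mathbb B_{n,h}(t_a)\big)\qquad\text{on }(t_a,t_{a+1}].$$

The process $\mathbb B_{n,h}(t)+\int_0^t\mathbb B_{n,h}(s)(1-s)^{-1}ds$ is a martingale whose predictable variation has density at most $(1-t)^{-1}$. Both $H$ and $H^*$ are bounded and predictable, and they vanish near 1 with probability tending to one. By equicontinuity and the $L^2$ isometry, $\int(H-H^*)\,d\mathbb B_{n,h}$ tends to zero in probability as $n\to\infty$ and then the mesh tends to zero.

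Next, $(m+1)U_i=(m+1)F(u_i)-cf(u_i)x_i^Th+o(1)$. The law of $(F(u),\ (m+1)F(u)\bmod1,\ x)$ converges to $dt\,dz\,P_x(dx)$. The central limit theorem for bounded variables therefore gives, jointly and also for restrictions of $\varphi$ to grid intervals,

$$\int\varphi(t,(m+1)t)\,d\mathbb B_{n,h}\to_dW_h(\varphi)-W(1)\iint\varphi,\qquad G_n\to_dG=\int\psi(t)x\,dW .$$

The variable $G$ is uncorrelated with every $W_h(\varphi)$, because $Ex=0$. The first term of (18) restores an independent copy of the missing term $W(1)\iint\varphi$.

Finally, the joint law of the $W_h$ is invariant under a change of sign and under common rotations $z\mapsto z+b(t)$. The limits of the $\mathbb B_{n,h}(t_a)$ do not depend on $h$. They involve only the zeroth Fourier mode in $z$, which is independent of the other modes. So neither the rotation in $H^*$ nor the one in (17) changes the limit law.

Consequently $(G_n,Z_n)\to(G,Z)$ in finite-dimensional distributions. The field $Z$ is continuous in $L^2$, so it has a measurable version. It is stationary, because the map $z\mapsto z-cf(\xi(t))x^Th$ preserves the intensity of $W$.

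*Step 3: positivity and non-normality.* Fix $h\ne0$. Put $b(t,x)=cf(\xi(t))x^Th$ and $\chi(t)=Ee^{2\pi ib(t,x)}$. Then $|\chi(t)|<1$ for small $t$. Choose an orthonormal basis $(\varphi_a)$ of $L^2((0,1)\times\mathbb T)$ consisting of bounded continuous functions, with $\varphi_1$ a positive multiple of $(1-|\chi(t)|^2)\cos2\pi z$.

Put $b_a=c\int\varphi_a(t,cB(t))\,dt$. Comparing chaos coefficients shows that the conditional mean of $Z(h)$ given $W_h(\varphi_1),\dots,W_h(\varphi_N)$ is

$$E_B\exp\sum_{a\le N}\{b_aW_h(\varphi_a)-b_a^2/2\}.$$

Restrict $E_B$ to any event of positive probability. The result is a uniformly integrable martingale with positive mean. Each $b_a$ is bounded, so the vanishing of its limit is a tail event. The limit is therefore almost surely positive. In particular $Z(h)>0$.

Apply this also to the event $\{b_1>\delta\}$, which has positive probability for small $\delta>0$. As a function of $W_h(\varphi_1)$, with the other coordinates fixed, $Z(h)$ is then the Laplace transform of a compactly supported measure that charges $[\delta,\infty)$. So it is strictly convex.

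Let $\varsigma(t,z,x)=\cos2\pi\{z-b(t,x)\}-E_x\cos2\pi\{z-b(t,x)\}$. Direct integration gives

$$\operatorname{Cov}\{W(\varsigma),W_0(\varphi)\}=0,\qquad \operatorname{Cov}\{W(\varsigma),W_h(\varphi)\}=\iint\varphi\,(1-|\chi|^2)\cos2\pi z .$$

Hence $W_h(\varphi_1)$ has a nondegenerate normal law given $W_0$ and the $W_h(\varphi_a)$ with $a\ge2$. It follows that $P\{Z(h)=Z(0)\}=0$. By stationarity and Fubini's theorem, $Z$ is almost surely not constant almost everywhere.

If $\log Z$ is a nonconstant polynomial, then $|\log Z|>K$ on a fraction of a large ball that tends to one. By Fatou's lemma this event has probability at most $P(|\log Z(0)|>K)$ for every $K$, hence zero. So the limit law in (b) is almost surely not normal.

*Step 4: the posterior.* Let $\Psi$ be bounded and measurable. On a ball, approximate $\int\Psi e^{-Q_n/2}Z_n\,dh$ by an average over $N$ independent uniform points. The mean square error is $O(1/N)$, uniformly in $n$ and also in the limit. The part outside a large ball is small in probability, since $EZ_n(h)=1$ and $G_n$ is tight.

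By Step 2, these integrals converge jointly in distribution. For $\Psi=1$ the limit is positive. With (16), this proves (a) and (b).

*Step 5: coverage.* Write a $N(0,\Omega^{-1})$ vector as $se+N$, where $s$ is its standardized $j$th coordinate, $e\ne0$ is fixed and $N$ is independent of $s$. Put $Z_1(s)=E_NZ(se+N)$ and $\bar Z=\int Z_1\,d\Phi$.

The process $Z_1$ is positive, stationary and continuous in $L^2$. It is not almost surely constant, because Gaussian smoothing multiplies the spectral measure of $Z$ by a positive function. By Step 4 and stationarity,

$$\Pi_n(h_j\le0)\to_dU=\bar Z^{-1}\int_{-\infty}^{X}Z_1\,d\Phi ,$$

where $X\sim N(0,1)$ is independent of $Z_1$. The law of $U$ is continuous. If $\bar Z_v$ is the $\Phi$-average of $Z_1$ over $(-\infty,\Phi^{-1}(v)]$, then

$$P(U<\alpha)=\alpha\int_0^{1/\alpha}P(\bar Z/\bar Z_{\alpha s}>s)\,ds .$$

For fixed $s$, $\bar Z_{\alpha s}-Z_1(\Phi^{-1}(\alpha))\to0$ in $L^2$ as $\alpha\to0$. Along a subsequence, $(\bar Z,Z_1(\Phi^{-1}(\alpha)))\to_d(\bar Z,Z')$, where $Z'$ has the law of $Z_1(0)$. Along it, Fatou's lemma gives $\liminf P(U<\alpha)/\alpha\ge E(\bar Z/Z')$.

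For $0<\epsilon\le1$, the function $\log(y+\epsilon)-\log(y+1)$ is concave. Jensen's inequality therefore gives

$$E\frac{\bar Z-Z'}{Z'+\epsilon}\ge E\log\frac{\bar Z+\epsilon}{Z'+\epsilon}\ge E\log(1+\bar Z)-E\log\{1+Z_1(0)\}=:\delta_0>0 .$$

Letting $\epsilon\to0$ gives $E(\bar Z/Z')\ge1+\delta_0$. Hence $P(U<\alpha)>\alpha$ for all small $\alpha$. The upper tail is treated in the same way, which proves (c). □

**Proof of Theorem 3.** Now $c_n\to\infty$ and $\ell^2=o(n)$. Assume without loss of generality that $1\in\kappa_0$. For a residual vector $\mathbf r$, put

$$Y(\mathbf r)=\int R_0(j)\,\bar\pi_{\kappa_0}(\beta_0,\mu)\,d\mu ,$$

and let $\mathbb G_{\mathbf r}$ be the corresponding probability measure on $\mu$. We show that changing $\beta_1$ by an amount of order $1/m$ changes $\log Y$ by a diverging amount.

*Step 1: a comparison with $\mathbb P$.* For each $\epsilon>0$ there is a constant $C$ such that, for any nonrandom set $\mathcal A$ of paths and all large $n$, with probability at least $1-\epsilon$,

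$$Y(\mathbf u)\ge\Lambda_ne^{-Cc_n^2},\qquad \mathbb G_{\mathbf u}(j\in\mathcal A)\le e^{Cc_n^2}\,\mathbb P(\mathcal A)^{1/2}.\tag{19}$$

The second bound follows from the first, Lemma 3 and the inequalities of Markov and Cauchy–Schwarz. For the first, let $X=\mathbb E[1\{D\le Cc_n\}\omega(j)]$, with $C$ so large that $EX\ge1/2$. By Lemma 3 it suffices to bound $X$ from below.

As a function of $(\log\omega_i)$, $\log X$ is convex. Its gradient $v$ is a vector of occupation probabilities, so $\|v\|_\infty\le1$. Also $\|v\|_2^2$ is the mean overlap of two independent paths drawn with the weights that define $X$. For independent $j,j'\sim\mathbb P$, Jensen's inequality and Lemma 2(b) give

$$E\big(X^2\,2^{\|v\|_2^2}\big)\le\mathbb E\,4^{|j\cap j'|}=\sum_I3^{|I|}\rho(I)^2\le e^{Cc_n^2}.$$

For large $C'$, the event $\{X\ge1/4,\ \|v\|_2^2\le C'c_n^2\}$ thus contributes at least $1/8$ to $EX$. By the Cauchy–Schwarz inequality, it has probability at least $e^{-Cc_n^2}$.

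Talagrand's inequality (see Maurey, 1991) states that a product $\nu$ of two-sided exponential laws satisfies

$$\nu(\mathcal K+6\sqrt t\,B_2+9tB_1)\ge1-e^{-t}/\nu(\mathcal K)$$

for Borel sets $\mathcal K$, where $B_1$ and $B_2$ are the unit balls of the 1-norm and the 2-norm. Each $\log\omega_i$ is a Lipschitz function of a two-sided exponential variable. Take $t$ to be a large multiple of $c_n^2$, and use the supporting hyperplanes of $\log X$ at points of the event above. This gives $\log X\ge-Cc_n^2$ with probability tending to one.

*Step 2: removing the slope factor.* If $\beta_n\in\mathbb R^{\kappa_0}$ is nonrandom and $\beta_n-\beta_0=O(n^{-1/2})$, then

$$\log M_{\kappa_0}(\beta_n)=\log Y(\mathbf r(\beta_n))+O_P(1).\tag{20}$$

The Fisher information is finite, so the laws of the data under $\beta_n$ and $\beta_0$ are mutually contiguous. We may therefore suppose that $\mathbf r(\beta_n)=\mathbf u$. Also $\bar\pi_{\kappa_0}(\beta_n,\mu)/\bar\pi_{\kappa_0}(\beta_0,\mu)\to1$ uniformly in $\mu$. By (5) and (19), it remains to show that $\log R_1=O_P(1)$ when $\mu\sim\mathbb G_{\mathbf u}$.

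By (8) and (9), the $\mathbb P$-probability that $i$ or more cells have $n_k\notin[\ell/2,2\ell]$ is at most $e^{-c_0i\ell}$. By (19), there are $O_P(1+c_n^2/\ell)$ such cells under $\mathbb G_{\mathbf u}$. Thus $\sum\psi_i^2=O_P(n)$, while $\max|\psi_i|\le C\ell=o(\sqrt n)$.

The covariates are independent of $(\mathbf u,\mu)$, so $S=O_P(\sqrt n)$. Cells of ordinary size, at levels where $|\psi|$ is bounded below, show that the least eigenvalue of $V$ exceeds $c_0n$ with probability tending to one. Now (13) proves (20).

*Step 3: cuts are nearly periodic in a short window.* Fix a small $\delta>0$. Let $t$ be uniform on $[1/4,3/4]$ and independent of the data, and let $J=[t,t+\delta\ell^2/n]$. We locate errors and cuts on the scale $F$. Let $n_-$ errors lie to the left of $J$ and $N$ inside it, so that $N=\delta\ell^2\{1+o_P(1)\}$.

Let $k_-$ be the last cut to the left of $J$, and $k_+$ the first cut to its right. Call $\mu$ *good* if

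1. $n_--j_{k_-}\le(1-\delta)\ell$ and $j_{k_+}-n_--N\le(1-\delta)\ell$;
2. $|j_{k_+}-j_{k_-}-(k_+-k_-)\ell|\le\ell/100$;
3. $|j_k-j_{k_-}-(k-k_-)\ell|\le\ell/50$ for $k_-<k<k_+$.

We claim that

$$\lim_{\delta\to0}\limsup_nP\{\mathbb G_{\mathbf u}(\text{good})<1/2\}=0.\tag{21}$$

Divide the steps into $b_n\sim c_n^2/\delta$ blocks of length $\lfloor\delta\ell\rfloor$, with a shorter remainder. Call a block *steady* if all its partial sums of $n_k-\ell$ are at most $\ell/1000$ in absolute value. Under the product law, (8) and Doob's inequality show that a block is unsteady with probability at most $2e^{-c_0/\delta}$.

Fix $\epsilon_1>0$, and treat each half of the path separately. For small $\delta$, the $\mathbb P$-probability of more than $\epsilon_1b_n$ unsteady blocks is at most $Ce^{-b_n}$. By (19) we may ignore such paths when $\delta$ is small. We may also assume $R_0\ge e^{-T}$, so that $\sum|n_k-\ell|=o(n)$ by Pinsker's inequality.

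The steady blocks then cover $(1-\epsilon_1-o(1))n$ ranks. For all but $C\epsilon_1n$ values of $n_-$, the window lies within at most four consecutive steady blocks, which gives conditions 2 and 3. Condition 1 excludes at most $\delta n+o(n)$ values of each of $n_-$ and $n_-+N$.

The squared uniform spacings sum to $O_P(1/n)$. By the Cauchy–Schwarz inequality, any set of $\epsilon_2n$ ranks therefore corresponds to a set of $t$ of measure $O_P(\sqrt{\epsilon_2})$. Markov's inequality now proves (21).

*Step 4: the errors inside the window matter little.* Let $\mathcal R$ be the event that the number of errors in every initial segment of $J$ is within $\ell/100$ of its mean. Then $P(\mathcal R^c)\le C\delta$. On $\mathcal R$, every cut of a good $\mu$ inside $J$ satisfies

$$|(m+1)F(\mu_k)-z-(k-k_-)|\le0.03,\qquad z=(m+1)t+(j_{k_-}-n_-)/\ell .\tag{22}$$

Divide $\mathbb T$ into twelve equal arcs. For an arc $\mathcal S$, let $Y_{\mathcal S}(\mathbf u)$ be the part of $Y(\mathbf u)$ that comes from good $\mu$ with $z\in\mathcal S$ modulo one. We show that there are functions $\bar Y_{\mathcal S}$ of $t$ and the errors outside $J$ such that

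$$P\{C^{-1}\bar Y_{\mathcal S}\le Y_{\mathcal S}(\mathbf u)\le C\bar Y_{\mathcal S}\ \text{ for all }\mathcal S\}\ge1-C\sqrt\delta-o(1).\tag{23}$$

Fix the errors and cuts outside $J$. They determine $z$ and whether conditions 1 and 2 hold. The function $\log\{\bar\pi_{\kappa_0}/\prod f(\mu_k)\}$ is uniformly Lipschitz in each cut inside $J$. By (22), it varies by $O(\ell/m)=o(1)$ over good $\mu$.

The inner path has weights proportional to the law $\mathbb P$ with parameters $n'=j_{k_+}-j_{k_-}$ and $m'=k_+-k_--1$. Here $m'/\sqrt{n'}\sim\sqrt\delta$. It must satisfy condition 3 and stay in $[n_-,n_-+N]$. By conditions 1 and 2 and Lemma 2(a), this has probability at least $1/2$.

The inner errors divide $J$ into pieces of lengths $|J|\,\omega_i/\sum_{i'}\omega_{i'}$, for $N+1$ new independent exponentials. With probability $1-O(\delta)$, replacing their sum by $N+1$ changes every product of $m'$ lengths by a factor between $1/2$ and 2. After this replacement, (7) and Lemma 2(b) show that the inner sum has standard deviation at most $C\delta^{1/4}$ times its mean. By Minkowski's inequality, the same is true after integration over the outer cuts. Chebyshev's inequality proves (23).

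*Step 5: an undetectable perturbation.* Choose $s_0>0$ so small that $\chi_t=E\exp\{2\pi isf(\xi(t))x_1\}$ has modulus less than one for all $t$ and $0<s\le s_0$. Here $x_1$ is the first coordinate of $x$. Fix such an $s$, and put $v_i=u_i-sx_{i1}/(m+1)$. We prove that

$$\mathcal L_n=\log Y(\mathbf u)-\log Y(\mathbf v)\quad\text{satisfies}\quad|\mathcal L_n|\to\infty\ \text{ in probability.}\tag{24}$$

Let $z_0$ be the center of an arc chosen uniformly and independently. Obtain $J_0$ by trimming a large multiple of $1/m$ from each end of $J$. For a constant $A>0$, put

$$g_0(u)=-A\cos2\pi\{(m+1)F(u)-z_0\}\,1\{F(u)\in J_0\}.$$

Given $(t,z_0)$, let the pairs $(u_i',v_i)$ be i.i.d. with density

$$1+\ell^{-1}\big[g_0(u)-E\{g_0(u)\mid v\}\big]$$

relative to the law of $(u,v)$. The law of $v$ is unchanged. So we can couple the samples with the same $\mathbf v$, and with $u_i'=u_i$ unless both lie in $J$.

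The likelihood ratio of the $n$ perturbed pairs has second moment at most $e^{CA^2\delta}$. Likelihood ratios for disjoint windows are uncorrelated, and two independent windows overlap with probability tending to zero. After averaging over $t$, the chi-square divergence therefore tends to zero. So the law of $\mathcal L_n'=\log Y(\mathbf u')-\log Y(\mathbf v)$ is within $o(1)$ of that of $\mathcal L_n$ in total variation.

The density of $F(u')$ is $1+\tilde g/\ell$, where $\tilde g=g_0-E\{E(g_0\mid v)\mid u\}$, read on the scale $F$. This function is supported in $J$ and bounded by $2A$. In the window, the law of $x_1$ given $v$ tends to its marginal law, and

$$(m+1)\{F(u)-F(v)\}=sf(\xi(t))x_1+o(1).$$

Hence $\tilde g=(1-|\chi_t|^2)g_0+o(1)$ uniformly, except within $O(1/m)$ of the ends of $J$.

Let $H$ be the increasing map that carries the uniform law to this density. It is the identity outside $J$, it moves points by $o(1/m)$, and $H'=(1+\tilde g\circ H/\ell)^{-1}$. Define $\mathbf u''$ by $F(u_i')=H(F(u_i''))$. Given $(t,z_0)$, it is an i.i.d. sample from $F$ that agrees with $\mathbf u$ outside $J$. Applying $H$ to both errors and cuts preserves the path, so

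$$\frac{Y(\mathbf u')}{Y(\mathbf u'')}=\{1+o(1)\}\int\prod_kH'(F(\mu_k))\,d\mathbb G_{\mathbf u''}.\tag{25}$$

Say that there is a *match* if $z_0$ is the center of the first arc that maximizes $Y_{\mathcal S}(\mathbf u)$. Given the original data and $t$, a match has probability $1/12$.

For a good $\mu$ in the arc centered at $z_0$, there are about $\delta\ell$ cuts in $J$. By (22), the Jacobian in (25) is then at least $e^{c_1A\delta}$, where $c_1=\min_{t\in[1/4,3/4]}(1-|\chi_t|^2)/3>0$. Apply (21) and (23) to both $\mathbf u$ and $\mathbf u''$. Outside an event whose limiting probability is small with $\delta$, uniformly in $A$,

$$Y(\mathbf u'')\le CY(\mathbf u),\qquad\text{and a match implies}\quad\mathcal L_n'-\mathcal L_n\ge c_1A\delta-C.\tag{26}$$

We also need $Y(\mathbf u')/Y(\mathbf u'')=O_P(1)$. For any $\mu$, the mean over $t$ of the number of cuts in $J$ is at most $2\delta\ell$. So $\mathbb G_{\mathbf u}$ gives mass at least $1/2$ to configurations with at most $K\ell$ such cuts, except with probability $O(1/K)$. By the second moment bound, the same holds for $\mathbb G_{\mathbf u'}$, except with probability $O(K^{-1/2})$. The inverse change of variables then gives $Y(\mathbf u'')\ge e^{-CAK}Y(\mathbf u')/3$.

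Suppose that (24) fails. Along a subsequence, $\mathcal L_n$ converges in distribution on $[-\infty,\infty]$ to a law with mass $48\epsilon>0$ on $\mathbb R$. Choose $K$ so that this law gives mass less than $\epsilon$ to $\{K\le|y|<\infty\}$.

Now choose $\delta$, then $A$, then $K'$, so that the following holds outside an event of limiting probability at most $\epsilon$: we have $\mathcal L_n'-\mathcal L_n\le K'$, and a match implies $\mathcal L_n'-\mathcal L_n\ge3K$. Then

$$\liminf P(2K\le\mathcal L_n'\le K+K')\ge\tfrac{47}{12}\epsilon-\epsilon>2\epsilon .$$

The corresponding probability for $\mathcal L_n$ has upper limit at most $\epsilon$. This contradicts the closeness of the two laws and proves (24).

*Step 6: singularity.* Fix $h\in\mathbb R^{\kappa_0}$ and an integer $N$. For $0\le i<N$, obtain $h_i$ by adding $is_0\sqrt n/\{N(m+1)\}$ to the first coordinate of $h$. These shifts tend to zero.

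By (20), the posterior is well defined with probability tending to one. Let $p_n$ be the density of the restriction of $\Pi_n$ to the true model. By (20), (24) and contiguity, $|\log p_n(h_i)-\log p_n(h_{i'})|\to\infty$ in probability for $i\ne i'$. So, with probability tending to one, at most one of the $p_n(h_i)$ lies in a given interval $[\epsilon,1/\epsilon]$.

Integrate over $h$ in a ball, and let $n$ and then $N$ tend to infinity. The Lebesgue measure of $\{\epsilon\le p_n\le1/\epsilon\}$ within the ball tends to zero in probability. The set $\{p_n>1/\epsilon\}$ has measure at most $\epsilon$. Thus $p_n\to0$ locally in measure, in probability.

The laws $\mathcal N_n$ have bounded densities and tight centers. Their overlap with $\Pi_n$ therefore tends to zero in probability. □

**Proof of Theorem 4.** The path is $j_k=\lfloor k\ell\rfloor$, which is regular because $\ell\to\infty$. The factor $R_0$ is free of $\beta$, and $-\log R_0\le(m+1)/\ell=o(n)$. Apply Lemma 1 with $T=(m+1)/\ell+(p+1)\log n$. With probability tending to one, $R_1\le n^{-p-1}$ whenever $\|\Delta\|>\varepsilon_n$.

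For each $\kappa\supseteq\kappa_0$, Lemma 4 and dominated convergence give

$$\int_{\mathbb R^\kappa}\big|R_11\{\|\Delta\|\le\varepsilon_n\}-e^{-Q_n(h)/2}\big|\,dh\to0\quad\text{in probability.}$$

The marginal prior densities are bounded, continuous and positive. The unnormalized mass of such a model is therefore of exact order $n^{-|\kappa|/2}$ in probability. The true model dominates, and normalizing its density proves the theorem. □
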